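# Exact Sample Size Thresholds for the Test Error of Legendre Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression (KRR) with a kernel of rank $M$ has variance at most about $\sigma^2M/N$, for every ridge, once the sample size $N$ is large enough. We determine how large $N$ must be for the Legendre kernel, where known guarantees require $N\gtrsim M^2\log M$. The bound survives down to $N=\kappa M^2/\log M$ and no further. The constant is $\kappa=1$ in probability, $\kappa=1/(3-4\log 2)$ in expectation, and $\kappa\approx32.24$ at confidence $1-2/N$. The lower bound in expectation holds for every estimator. These thresholds follow from a limit law and exact large deviation rates for the smallest eigenvalue of the empirical Gram matrix.

## 1 Introduction

A generalization bound is useful only at the sample sizes for which it holds. Cheng, Lucchi, Dokmanić, Kratsios and Belius [1] bound the variance of finite-rank KRR by $(1+o(1))\sigma^2M/N$, with a sample requirement that does not depend on the ridge. Their argument needs the empirical Gram matrix of the eigenfunctions to be close to the identity. It is natural to ask how far the conclusion extends beyond this condition.

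We answer this question for the Legendre kernel, one of the two kernels on which [1] tests its bounds. Its ridgeless limit is polynomial least squares at uniform random points. The Gram matrix is known to be well conditioned for $N\gtrsim M^2\log M$ [2, 3], and the quadratic rate is necessary for stability up to logarithmic factors [4]. These results do not locate the point where the test error breaks down. We show that this happens only after the smallest eigenvalue has fallen to about $1/M$.

**Contribution.**

1. **Exact thresholds:** We find the sample size, with its leading constant, at which the ridge-uniform variance bound fails. We do so in probability, in expectation, and at the confidence level used in [1].
2. **Lower bound for all estimators:** The threshold in expectation is also the threshold for the minimax risk.
3. **Law of the smallest eigenvalue:** Its logarithm is $-(1+o(1))M^2/N$. We identify its fluctuations and the exponential rate of all its negative moments.

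| Result for the Legendre kernel | [1] | [2, 3] | [4] | This paper |
|---|---|---|---|---|
| Sample size scale | large, for fixed $M$ | $M^2\log M$ | $M^2$ up to logarithms | $M^2/\log M$ |
| Failure below that scale | ✗ | ✗ | ✓ (stability) | ✓ (test error) |
| Exact constant | ✗ | ✗ | ✗ | ✓ |
| Critical window | ✗ | ✗ | ✗ | ✓ |

**Organization of Paper.** Section 2 lists applications and Section 3 fixes the setting. Section 4 states the results, which Section 5 compares with earlier work. Appendices A and B collect notation and classical tools. Appendix C contains the proofs.

## 2 Applications

**Application: Polynomial Regression.** The ridgeless variance depends only on the span of the eigenfunctions. Our results therefore cover every kernel whose RKHS consists of the polynomials of degree less than $M$, such as $(1+xx')^{M-1}$.

**Application: Polynomials Bounded at Random Points.** A classical problem asks how large a polynomial can be on an interval if it is bounded at $N$ equispaced points [5, 6]. We obtain sharp asymptotics for random points; see Remark 3.

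## 3 Preliminary

### 3.1 The Training and Testing Data

Let $\rho$ be the uniform distribution on $[-1,1]$. We observe $y_i=\tilde f(x_i)+\epsilon_i$ for $i\le N$, with $x_i$ i.i.d. from $\rho$. The noise is i.i.d., independent of the inputs, and centered with variance $\sigma^2>0$.

### 3.2 The Legendre Kernel

Let $\psi_k=\sqrt{2k+1}\,P_k$ be the orthonormal Legendre polynomials and $\psi=(\psi_0,\dots,\psi_{M-1})^\top$. For any positive diagonal matrix $\Lambda$, the Legendre kernel is $K(x,x')=\psi(x)^\top\Lambda\psi(x')$. KRR with ridge $\lambda>0$ minimizes $\frac1N\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2$. Put
$$S=\frac1N\sum_{i=1}^N\psi(x_i)\psi(x_i)^\top,\qquad W=\operatorname{Tr}S^{-1},\qquad L=\log\|S^{-1}\|_{\rm op},\qquad \tau=\frac{M^2}{N}.$$
For $N\ge M$, the matrix $S$ is almost surely invertible. Since $S_{00}=1$, we have $L\ge0$.

### 3.3 Test Error

The test error is the squared $L^2_\rho$ error, averaged over the noise. It is the sum of a nonnegative bias and
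$$\mathrm{variance}(\lambda)=\frac{\sigma^2}{N}\operatorname{Tr}\big[(S+\lambda\Lambda^{-1})^{-2}S\big];$$
see [1]. With $\Sigma=\Lambda^{1/2}S\Lambda^{1/2}$, the trace equals $\operatorname{Tr}[\Lambda\Sigma(\Sigma+\lambda)^{-2}]$, which decreases in $\lambda$. Hence
$$\sup_{\lambda>0}\mathrm{variance}(\lambda)=\mathrm{variance}(0)=\sigma^2W/N.\tag{1}$$
If $\tilde f\in\mathcal H$, the ridgeless bias vanishes and (1) is the whole ridgeless test error.

## 4 Main Result

**Assumption (Growth).** We let $M\to\infty$ with $M\log^2M\le N\le C_0M^2/\log M$, for an arbitrary constant $C_0$.

A sequence of events is *negligible* if its probability is $O(e^{-b\tau})$ for every $b>0$. Since $\log N=O(\tau)$, this is smaller than every power of $1/N$. Define
$$\chi(p)=p\Big/\int_0^1\Big(\frac{1-r}{1+r}\Big)^{2p}dr,\qquad I(y)=\sup_{p>0}\{py-\chi(p)\}.$$

**Theorem 1 (Variance and Smallest Eigenvalue).** Under the Assumption, the following hold.

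(i) **Variance:** We have $W\ge e^L$ and $W\ge(1-o_P(1))M$. Outside a negligible event,
$$W\le(1+3/\tau)M+4\tau^{11}e^L.$$
Moreover, $\max\{M,\mathbb Ee^L\}\le\mathbb EW\le(1+o(1))M+4\tau^{11}\mathbb Ee^L$.

(ii) **Typical Size:** $L/\tau\to1$ in probability. If also $N\ge M^{4/3}$, then
$$\frac{L-\tau}{\sqrt{8\tau\log2}}\ \Longrightarrow\ \max\{Z_1,Z_2\},$$
where $Z_1,Z_2$ are independent standard Gaussians.

(iii) **Moments:** For every $p>0$, $\ \tau^{-1}\log\mathbb Ee^{pL}\to\chi(p)$.

(iv) **Upper Tail:** For every $y>1$, $\ \tau^{-1}\log\mathbb P(L>y\tau)\to-I(y)$.

*Proof sketch.* A polynomial that is bounded on a set $E$ can grow off $E$ at a rate given by the Green's function of $E$. Each sample outside $E$ forces a nearby zero, which reduces this growth. We show that $L$ is governed by the best such trade-off over all $E$. An inequality of Remez type shows that it is asymptotically optimal to remove an interval at an endpoint. What remains is a sum of independent random variables at each endpoint. See Appendix C. ∎

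Set
$$\kappa_1=\chi(1)=\frac1{3-4\log2}\approx4.397,\qquad \kappa_2=\inf_{p>2}\frac{\chi(p)}{p-2}\approx32.24.$$

**Corollary 2 (Exact Thresholds).** Let $N\sim\kappa M^2/\log M$ with $0<\kappa<\infty$. Fix any $A>1$, and let $\mathcal B$ be the event that $\mathrm{variance}(\lambda)\le A\sigma^2M/N$ for all $\lambda>0$.

(i) **In Probability:** $\mathbb P(\mathcal B)\to1$ if $\kappa>1$. If $\kappa<1$, then $\mathbb P(\mathcal B)\to0$ and $\mathrm{variance}(0)=\sigma^2M^{1/\kappa-2+o_P(1)}$. In the critical window
$$M^2/N=\log M+(z+o(1))\sqrt{8\log2\cdot\log M},$$
we have $\mathbb P(\mathcal B)\to\Phi(-z)^2$, where $\Phi$ is the standard Gaussian distribution function.

(ii) **In Expectation:** $\mathbb E\,\mathrm{variance}(0)\sim\sigma^2M/N$ if $\kappa>\kappa_1$. If $\kappa<\kappa_1$, it equals $\sigma^2M^{\kappa_1/\kappa-2+o(1)}$, which exceeds $\sigma^2M/N$ by a power of $M$. For Gaussian noise, the same holds for the minimax risk
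$$\inf_{\hat f}\sup_{\tilde f\in\mathcal H}\mathbb E\|\hat f-\tilde f\|_{L^2_\rho}^2 .$$

(iii) **At Confidence $1-2/N$:** For all large $M$, the inequality $\mathbb P(\mathcal B)\ge1-2/N$ is true if $\kappa>\kappa_2$ and false if $\kappa<\kappa_2$.

**Remark 3.** Let
$$V=\log\max\{\|f\|_{L^\infty[-1,1]}:\ \deg f<M,\ |f(x_i)|\le1\text{ for all }i\}.$$
Parts (ii)–(iv) of Theorem 1 also hold with $2V$ in place of $L$. Indeed, we prove the upper bounds for $2V$ and the lower bounds for $L$, and Lemma 7 connects them.

## 5 Discussion

### 5.1 Elaboration on Main Result

**Conditioning.** The expansion in [1] uses $\|S-I\|_{\rm op}<1/2$. With probability tending to one, this fails throughout our regime. For $\kappa>1$ the smallest eigenvalue of $S$ is $M^{-1/\kappa+o(1)}$, yet the ridgeless variance is still $(1+o(1))\sigma^2M/N$. The reason is that only polylogarithmically many eigenvalues are small.

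**Probability and expectation.** For $1<\kappa<\kappa_1/2$ and $\tilde f\in\mathcal H$, the ridgeless test error is $(1+o_P(1))\sigma^2M/N$, while the minimax risk tends to infinity. Bounds in probability therefore need not give bounds in expectation at the same sample size.

**Scope.** Our upper bounds concern the leading term $\sigma^2M/N$. We do not claim the relative error $\sqrt{\log N/N}$ stated in [1]. Our lower bounds rule out any constant multiple of the leading term.

### 5.2 Comparison with Prior Works

**Random points.** Cohen, Davenport and Leviatan [2] and Migliorati et al. [3] prove stability when $N/\log N\gtrsim M^2$; see [7] for a survey. The closest lower bound we know is that of Xu and Zhang [4], who show that the quadratic rate is optimal for stability up to logarithms. Corollary 2 lowers the sufficient sample size for the variance bound by a factor of order $\log^2M$ and gives a matching lower bound.

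**Equispaced points.** Coppersmith and Rivlin [5] found growth of order $\exp(\Theta(M^2/N))$, and Rakhmanov [6] obtained sharp estimates through a constrained equilibrium problem. The first-order term of Theorem 1(ii) agrees with that theory. Our comparison measure in Appendix C.6 is a random perturbation of Rakhmanov's measure. The fluctuations and the constants $\kappa_1,\kappa_2$ have no deterministic counterpart. Lemma 10 is modelled on the Remez inequality, for which an end interval is also extremal.

**Expected risk.** Mourtada [8] expresses the minimax risk of linear regression through $\mathbb E\operatorname{Tr}S^{-1}$ and proves the universal lower bound $\sigma^2M/(N-M+1)$. We evaluate this expression for polynomials. The supremum runs over all of $\mathcal H$. If a bound on $\|\tilde f\|_\infty$ is known, clipping the estimator avoids the blow-up [9, Theorem 11.3].

### 5.3 Future Research Direction

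We leave open the boundary cases $\kappa=\kappa_1$ and $\kappa=\kappa_2$, and upper bounds on the bias when $\tilde f\notin\mathcal H$. It would also be useful to find the smallest ridge that restores the variance bound below the threshold.

# Appendix

## A Glossary

| Notation | Meaning |
|---|---|
| $n=M-1$ | maximal degree |
| $\theta\in[0,\pi]$ | angular coordinate, $x=\cos\theta$ |
| $t=N(1-x)/2\in[0,N]$ | coordinate in which the samples $t_i$ have unit intensity |
| feasible $f$ | real polynomial of degree at most $n$, bounded by $1$ in modulus on the sample |
| $g,\ \omega,\ \gamma$ | Green's function, harmonic measure, and $g(\infty)$ |

Inequalities are asserted for large $M$. Constants $c,C>0$ may depend on $C_0$ and on fixed parameters such as $p$ and $s$.

## B Classical Tools

### B.1 Polynomials and Probability

The classical bounds $|P_k|\le1$ and $\sin\theta\,P_k(\cos\theta)^2\le2/(\pi k)$ give
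$$\|\psi(x)\|^2\le\min\{M^2,\ 2M/\sqrt{1-x^2}\}.\tag{2}$$
Since $d\rho=\frac12\sin\theta\,d\theta$, a set of angles of total length $b$ has $\rho$-measure at least
$$2\sin^2(b/4)\ge b^2/\pi^2.\tag{3}$$
We also use the following results.

- **Bernstein's inequality.** An entire function of exponential type $b$ that is bounded on $\mathbb R$ satisfies $\|F'\|_\infty\le b\|F\|_\infty$.
- **Matrix Chernoff bound [10].** Suppose a sum of independent positive semidefinite $M\times M$ matrices, each of norm at most $r$, has mean $I$. Its smallest eigenvalue is below $1-\eta$ with probability at most $Me^{-\eta^2/(2r)}$.
- **Negative association [11].** For nonnegative nonincreasing functions of disjoint groups of multinomial counts, the mean of the product is at most the product of the means.
- **Upper tails [12].** Suppose $\tau^{-1}\log\mathbb Ee^{pL}\to\chi(p)$ for all $p>0$, with $\chi$ differentiable and strictly convex. Then $\tau^{-1}\log\mathbb P(L>\chi'(p)\tau)\to\chi(p)-p\chi'(p)$.

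### B.2 Green's Functions

Let $E\subset\mathbb R$ be a nonempty finite union of nondegenerate compact intervals, and let $t_0\in\mathbb R\setminus E$. Let $g\ge0$ be the Green's function of $\widehat{\mathbb C}\setminus E$ with pole $t_0$, extended by zero on $E$. Let $\omega$ be harmonic measure at $t_0$, and put $\gamma=g(\infty)$. Then [13, Section II.4]
$$g(z)=\gamma+\int\log|z-u|\,d\omega(u)-\log|z-t_0|\qquad(z\in\mathbb C\setminus\{t_0\}).\tag{4}$$
Green's functions are symmetric in their two arguments, and they decrease when $E$ grows.

We need one explicit case. Let $E_m=[m,N-m]$ with $m=o(N)$. The map $r(t)=\sqrt{(m-t)/(N-m-t)}$ sends its complement conformally onto the right half-plane. For real $t,u\notin E_m$, the Green's function is therefore
$$g_m(t,u)=\log\frac{(r(t)+r(u))^2}{|r(t)^2-r(u)^2|}.$$
Consequently, uniformly in $d,d'\in(0,m]$,
$$\begin{aligned}
g_m(m-d,m-d')&=g^0(d,d')+O(m/N),\qquad g^0(d,d')=\log\frac{\sqrt d+\sqrt{d'}}{|\sqrt d-\sqrt{d'}|},\\
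g_m(m-d,N-m+d')&=O(m/N),\\
Mg_m(m-d,\infty)&=2\sqrt{\tau d}\,(1+O(m/N)).
\end{aligned}\tag{5}$$

Put $G(u)=g^0(1,1-u)$ for $0<u<1$, and $G(u)=0$ for $u\ge1$. Then $G(u)>y$ exactly when $u<\operatorname{sech}^2(y/2)$. Hence $\int G=2$ and $\int G^2=8\log2$. Also
$$a(s):=\int_0^1(1-e^{-sG})\,du=\int_0^\infty se^{-sy}\operatorname{sech}^2(y/2)\,dy.$$
Substituting $r=\tanh(y/2)$ shows that $\chi(p)=s^2/a(s)$ for $s=2p$.

## C Proofs

### C.1 Lower Bound

**Lemma 4.** Let $m\asymp\tau$, and let $g,\omega,\gamma$ correspond to $E_m$ with pole $0$. Then
$$L\ge2\Big(M\gamma-\sum_ig(t_i)\Big)-C\log\tau-D,\qquad D=\int\log\Big(1+\sum_i(u-t_i)^{-2}\Big)d\omega(u).$$
If the $t_i$ are i.i.d. with density at most $2/N$, then $\mathbb ED\le C$.

*Proof.* The weights $c_i=\psi(x_i)^\top S^{-1}\psi(1)/N$ reproduce evaluation at $t=0$ on polynomials of degree less than $M$. By (2), $\sum c_i^2\le\tau e^L$. The function
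$$Q(z)=1-\sum_i\frac{c_iz}{z-t_i}$$
satisfies $Q(0)=1$, and $Q(z)=O(z^{-M})$ at infinity. Thus $Q=\prod_j(1-z/\zeta_j)/\prod_i(1-z/t_i)$, with at most $N-M$ factors in the numerator. By (4),
$$\int\log|Q|\,d\omega=\sum_j(g(\zeta_j)-\gamma)-\sum_i(g(t_i)-\gamma)\ge M\gamma-\sum_ig(t_i).$$

For $u\in E_m$, Cauchy–Schwarz gives
$$|Q(u)|^2\le2\tau e^L\,u^2\Big(1+\sum_i(u-t_i)^{-2}\Big).$$
Letting $z\downarrow0$ in (4) and using (5) gives $\int\log u\,d\omega\le\log(4m)+O(1)$. This proves the first claim.

The integrand of $D$ is at most
$$4\sum_{|u-t_i|\le1}|u-t_i|^{-1/2}+\sum_{|u-t_i|>1}|u-t_i|^{-2},$$
whose mean is bounded uniformly in $u$. ∎

**Proposition 5.** We have $L\ge(1-o_P(1))\tau$, and $\log\mathbb Ee^{pL}\ge(\chi(p)-o(1))\tau$ for every $p>0$.

*Proof.* By (5), $M\gamma\sim2\sqrt{\tau m}$, and $\sum g(t_i)$ has mean $(2+o(1))m$ and variance $O(m)$. Taking $m=\tau/4$ proves the first claim.

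For the second, put $s=2p$ and tilt the law of each $t_i$ by $e^{-sg}$. The tilted density is at most $2/N$. By Jensen's inequality, $e^{-pD}$ has tilted mean at least $e^{-Cp}$. Therefore
$$\begin{aligned}
\log\mathbb Ee^{pL}&\ge sM\gamma+N\log\Big(1-\frac1N\int_0^N(1-e^{-sg})\,dt\Big)-C\log\tau\\
&=2s\sqrt{\tau m}-m\,a(s)+o(\tau).
\end{aligned}$$
Choose $m=\tau s^2/a(s)^2$. ∎

### C.2 A Priori Bounds

**Lemma 6.** For each fixed $s>0$, $\mathbb Ee^{sV}\le e^{C\tau}$. The event $\{V>\tau^2\}$ is negligible.

*Proof.* Since $N/M\to\infty$, it suffices to prove
$$\mathbb P(V>T)\le\exp\big(-cT\min\{T/\tau,\ N/M\}\big)\qquad(T\ge C\tau).\tag{6}$$

*Case $T\le10n$.* Put $J=\lfloor T/10\rfloor$. Split $[0,\pi]$ into $200n$ cells of length $h=\pi/(200n)$. Let $f$ be feasible, and let $F(\theta)=f(\cos\theta)$ have maximal modulus at $\theta_0\in[0,\pi]$. Take a run of $8J$ consecutive cells containing $\theta_0$.

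Suppose at least $2J$ of these cells contain samples. Choose $J$ sample angles in the run that are $h$-separated. Let $P$ be the algebraic polynomial of degree less than $J$ that interpolates $F$ there. The Lagrange formula, its remainder term and Bernstein's inequality give
$$|P(\theta_0)|\le\frac{(16J)^{J-1}}{(J-1)!}\le(16e)^J,\qquad |F(\theta_0)-P(\theta_0)|\le\frac{(8Jhn)^J}{J!}\|F\|_\infty\le\tfrac12\|F\|_\infty.$$
So $\log\|F\|_\infty\le5J$.

Hence $V>T$ forces some run to contain $6J$ empty cells. By (3), this has probability at most $200n\,2^{8J}e^{-cJ^2/\tau}$. As $\log n=O(\tau)$, (6) follows.

*Case $T>10n$.* Put $h=4e^{1-T/n}/n$. If $M$ of the $x_i$ are $h$-separated, the Lagrange formula gives $e^V\le(4/h)^n/n!\le e^T$. Otherwise there are $n$ samples such that every sample is within $h$ of one of them. This has probability at most $2^N(nh)^{N-n}\le e^{-NT/(4n)}$. ∎

We always have $e^L\le Ne^{2V}$ and $W\le MNe^{2V}$. By Lemma 6 and Cauchy–Schwarz, *a negligible event contributes $o(1)$ to every fixed moment of $e^V$, $e^L$ and $W$.*

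**Lemma 7.** Outside a negligible event,
$$e^L\le10\tau^9e^{2V}\qquad\text{and}\qquad W\le(1+3/\tau)M+4\tau^{11}e^L.$$

*Proof.* Let $\mathcal E=\{x:\sqrt{1-x^2}<2M\tau^4/N\}$ and $R=\int_{\mathcal E}\psi\psi^\top d\rho$. Then $\rho(\mathcal E)\le4\tau^9/N$ and $\operatorname{Tr}R\le4\tau^{10}$.

The matrix $R+\frac1N\sum_{x_i\notin\mathcal E}\psi(x_i)\psi(x_i)^\top$ has mean $I$. Split $R$ into $\lceil\tau^4\rceil$ equal parts. By (2), all summands then have norm at most $\tau^{-4}$. Except with probability $Me^{-\tau^2/2}$, we get
$$S+R\succeq(1-1/\tau)I.$$

At most $4\tau^{11}$ eigenvalues of $R$ exceed $1/\tau$. So at most that many eigenvalues of $S$ are below $1-2/\tau$, which gives the bound on $W$. Testing the display on the lowest eigenvector of $S$ gives $\frac12\le e^{-L}(1+N\rho(\mathcal E)e^{2V})$, which gives the bound on $L$. ∎

In the coordinate $t$, define the *bulk* by $B=[\tau^5,N-\tau^5]$ if $N\ge4\tau^5$, and $B=\emptyset$ otherwise. The *edge zone* $\mathcal Z=[0,N]\setminus B$ has length at most $4\tau^5$.

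**Lemma 8.** There is an event $\mathcal G$ with negligible complement on which $V\le\tau^2$ and every feasible $f$ satisfies $|f|\le2$ on $B$.

*Proof.* By Lemma 6 we may assume $B\ne\emptyset$. In angles, $B=[\theta_1,\pi-\theta_1]$ with $n\theta_1\ge\tau^3$. Let $\mathcal G$ require that $V\le\tau^2$ and that every cell from Lemma 6 inside $[\theta_1/4,\pi-\theta_1/4]$ contains a sample. The second condition fails with probability at most $200ne^{-c\tau^2}$.

Fix an angle $\theta_*$ in the bulk. Put $j=\lceil\tau^2\rceil$ and
$$F(\theta)=f(\cos\theta)\Big(\frac{\sin(n(\theta-\theta_*)/j)}{n(\theta-\theta_*)/j}\Big)^j.$$
This function has type at most $2n$, and $|F|\le1$ when $|\theta-\theta_*|\ge\theta_1/2$. If $\|F\|_\infty>1$, the maximum is therefore attained in an occupied cell. Bernstein's inequality then gives $\|F\|_\infty\le1+\frac12\|F\|_\infty$. Hence $|f(\cos\theta_*)|\le2$. ∎

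### C.3 Reduction to Green's Functions

Split $\mathcal Z$ into *blocks* of a common length $\ell\in[\tau^{0.45},2\tau^{0.45}]$. Call a set $Y$ of samples in $\mathcal Z$ *admissible* if:

- its points are at distance at least $\tau^{-12}$ from each other and from the endpoints of $\mathcal Z$;
- every unit interval contains at most $\log^2\tau$ of its points;
- either $B\neq\emptyset$ or $|Y|>n$.

On each block, let $w$ be the number of points of $Y$ in that block divided by $\ell$. Put $w=0$ on $B$.

**Proposition 9.** Suppose $\mathcal G$ holds, $Y$ is admissible and $V>1$. There are a finite union of intervals $E$ with $B\subset E\subset[0,N]$ and a pole $t_0\in[0,N]\setminus E$ such that $\gamma\le C\log N$ and
$$V\le M\gamma-\int gw\,dt+C\ell\log^3\tau.$$

*Proof.* Choose a feasible $f$ and $t_0\in[0,N]$ with $|f(t_0)|=e^V$. Within distance $1$ of $[0,N]$, the Bernstein–Walsh inequality gives $\log|f|\le\tau^2+Cn/\sqrt N\le2\tau^2$. We attach a point $\zeta_y\in\mathbb C$ to each $y\in Y$.

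(a) If $f$ has a zero in the disc $|z-y|<\tau^{-13}$, let $\zeta_y$ be such a zero. These zeros are distinct.

(b) Otherwise $2\tau^2-\log|f|$ is nonnegative and harmonic in that disc, and at least $2\tau^2$ at $y$. Harnack's inequality gives $|f|\le2$ on $I_y=[y-\tau^{-16},y+\tau^{-16}]$. Put $\zeta_y=y+i\tau^{-22}$.

Let $E$ be the union of $B$ and the intervals $I_y$ from case (b). It is nonempty, because at most $n$ points fall under case (a). We have $|f|\le2$ on $E$, so $t_0\notin E$. Comparison with one interval of $E$ gives $\gamma\le C\log N$. Every $\zeta_y$ is at distance at least $\tau^{-22}$ from $E$.

In case (b), map the complement of $I_y$ onto the unit disc by the inverse Joukowski map. The pole goes to a real number $b$. The point $\zeta_y$ goes to an imaginary number of modulus $\varrho$, where $\log(1/\varrho)=\operatorname{arcsinh}\tau^{-6}$. Thus
$$g(\zeta_y)\le\tfrac12\log\frac{1+b^2\varrho^2}{b^2+\varrho^2}\le\log(1/\varrho)\le\tau^{-6}.$$
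These terms sum to $o(1)$. Applying (4) at every zero of $f$ now gives
$$V=\int\log|f|\,d\omega+\gamma\deg f-\sum_{f(\zeta)=0}g(\zeta)\le1+M\gamma-\sum_{y\in Y}g(\zeta_y).$$

It remains to replace the sum by an integral. Put $U(u)=\sum_y\log|\zeta_y-u|-\int w(t)\log|t-u|\,dt$. Since $\int w=|Y|$, (4) gives
$$\sum_yg(\zeta_y)-\int gw=\int U\,d\omega-U(t_0).$$

Each block holds $O(\ell\log^2\tau)$ points. A point in a block at distance $d\ge2\ell$ from $u$ contributes $O(\ell/d)$ to $U(u)$. There are at most $4\tau^5$ blocks, so these points contribute $O(\ell\log^3\tau)$ in total.

Only $O(1)$ blocks remain. Each of their points contributes at most $C\log\tau$, and at least $-C\log\tau$ if $u\in E$. Hence $U(t_0)\le C\ell\log^3\tau$, and $U\ge-C\ell\log^3\tau$ on $E$. ∎

### C.4 An Inequality of Remez Type

**Lemma 10.** For all $s,\eta>0$ there is $c>0$ such that, for every finite union of intervals $E\subset[-1,1]$ and every pole $x_0\in[-1,1]\setminus E$,
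$$\int(1-e^{-sg})\,d\rho\ge\min\{(1-\eta)\,a(s)\,\gamma^2/4,\ c\}.$$

*Proof.* By symmetry assume $x_0\ge0$. Let $b(y)$ be the length of $\{\theta\in[0,\pi]:g(\cos\theta)>y\}$. The integral to be bounded is $\int_0^\infty se^{-sy}\rho(g>y)\,dy$.

*Step 1: subordination.* For $|v|<1$, put $z=(v+1/v)/2$ and
$$F(v)=\gamma+\int\log\frac{z-u}{z-x_0}\,d\omega(u),$$
with the principal logarithm. The ratio is never a nonpositive real. So $F$ is analytic, $F(0)=\gamma$, and $\operatorname{Re}F=g(z)$ by (4). Its values lie in the half-strip $\{\operatorname{Re}>0,\ |\operatorname{Im}|<\pi\}$.

A conformal map $F_*$ of the disc onto this half-strip, with $F_*(0)=\gamma$, is given by
$$\sinh(F_*/2)=\sinh(\gamma/2)\,\frac{1+v}{1-v}.$$
For $\theta\in(0,\pi)$, we have $\operatorname{Re}F_*(e^{i\theta})>y$ exactly when
$$\theta<\alpha(y):=2\arctan\frac{\sinh(\gamma/2)}{\cosh(y/2)}.$$

Apply Littlewood's subordination theorem to the bounded superharmonic function $\min\{\operatorname{Re}\zeta,y_0\}$ on the half-strip. It gives $\int_0^{y_0}b\ge\int_0^{y_0}\alpha$ for every $y_0$. Therefore
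$$\int_0^\infty\varphi\,b\,dy\ge\int_0^\infty\varphi\,\alpha\,dy\qquad\text{for every nonincreasing }\varphi\ge0.\tag{7}$$

By (3), Jensen's inequality and (7), our integral is at least $\pi^{-2}(\int se^{-sy}\alpha\,dy)^2$. This is bounded below when $\gamma$ is bounded below. It remains to treat $\gamma\to0$, so assume $\gamma\le1$.

*Step 2: the far endpoint.* The $k$th Taylor coefficient of $F$ is $\frac2k\int(T_k(x_0)-T_k(u))\,d\omega$, where $T_k$ is the Chebyshev polynomial. As $\operatorname{Re}F>0$, its modulus is at most $2\gamma$. The cases $k=1,2$ give $\int(u-x_0)^2d\omega\le3\gamma$. By (4),
$$g(x)\le\gamma+2\int|u-x_0|\,d\omega\le5\sqrt\gamma\qquad(-1\le x\le-1/2).$$

*Step 3: rearrangement.* We have $\alpha(y)\le\gamma<\pi/3$. The function $\theta\mapsto(\sin\alpha-\sin\theta)_+$ is supported on $[0,\alpha]\cup[\pi-\alpha,\pi]$, and its integral over each part is at most $\alpha^2/2$. By Step 2, the set $\{g>y\}$ misses the second part when $y>5\sqrt\gamma$. Hence
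$$\rho(g>y)\ge\tfrac12b(y)\sin\alpha(y)-\tfrac14\alpha(y)^2\big(1+\mathbf 1_{y\le5\sqrt\gamma}\big).$$

Integrate against $se^{-sy}$ and use (7) with $\varphi=se^{-sy}\sin\alpha$. Since $\alpha(y)=(1+O(\gamma^2))\,\gamma\operatorname{sech}(y/2)$, the result is at least $a(s)\gamma^2/4-O(\gamma^{5/2})$. ∎

### C.5 Upper Bound on Moments

**Proposition 11.** For every $s>0$, $\ \log\mathbb Ee^{sV}\le(s^2/a(s)+o(1))\tau$.

*Proof.* Fix a small $\eta>0$. Split each block into $\lceil\ell/\eta\rceil$ equal cells. The *core* of a cell is the concentric interval with $1-\eta$ times its length. Form $Y$ by taking one sample from each occupied core. The first two admissibility conditions then hold.

Put $c_2=1-2\eta$ and $c_1=1-3\eta$. The count $\ell w$ of a block has mean at least $c_2\ell$. Negative association gives
$$\mathbb Ee^{-u\ell w}\le\exp\big(-c_2\ell(1-e^{-u})\big)\qquad(u\ge0).\tag{8}$$
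If $B=\emptyset$, it similarly gives $\mathbb P(|Y|\le n)\le e^{n-cN}$. So $Y$ is admissible outside a negligible event.

For $j=1,2$, let $H_j(v)=\sup_{u\ge0}\{c_j(1-e^{-u})-uv\}$. This function is nonincreasing. It equals $v\log(v/c_j)-v+c_j$ for $v\le c_j$, and zero for $v\ge c_j$. By (8), $\mathbb P(w\le v)\le e^{-\ell H_2(v)}$ on each block.

For $v\le c_1$ we have $H_2(v)-H_1(v)\ge H_2(c_1)>0$. Summing over the at most $\ell+1$ possible values of $w$ below $c_1$ gives $\mathbb Ee^{\ell H_1(w)}\le1+(\ell+1)e^{-c\ell}$. Negative association across blocks then yields
$$\mathbb E\exp\int_{\mathcal Z}H_1(w)\,dt\le\big(1+(\ell+1)e^{-c\ell}\big)^{4\tau^5}\le2.\tag{9}$$

Now suppose Proposition 9 applies, and take its $E$ and $t_0$. On $\mathcal Z$, the definition of $H_1$ gives $-sgw\le H_1(w)-c_1(1-e^{-sg})$. On $B$ we have $g=0$. Therefore
$$sV\le\int_{\mathcal Z}H_1(w)\,dt+\Big[sM\gamma-c_1N\int(1-e^{-sg})\,d\rho\Big]+o(\tau).$$
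By Lemma 10, maximizing over $0\le\gamma\le C\log N$, the bracket is at most
$$\max\Big\{\frac{s^2\tau}{c_1(1-\eta)a(s)},\ CM\log N-cN\Big\}.$$
The second entry is negative by the Assumption. Combine this with (9), and discard the negligible events and the case $V\le1$. Finally let $\eta\to0$. ∎

### C.6 Fluctuations

In this subsection $N\ge M^{4/3}$, so $\tau^2\le N$. Put $\varepsilon=\tau^{-2/5}$ and $m=(1+\varepsilon)^2\tau/4$. Define
$$X_+=2\sqrt{\tau m}-\sum_iG(t_i/m),\qquad X_-=2\sqrt{\tau m}-\sum_iG((N-t_i)/m).$$

**Proposition 12.** $V\le\max\{X_+,X_-\}+o_P(\sqrt\tau)$.

*Proof.* *Step 1: a typical event.* Let $Y$ consist of all samples in $\mathcal Z$. By a union bound, $Y$ is admissible with probability tending to one.

Put $\xi=w-1$ on $\mathcal Z$. Apply the Chernoff bound to each of the $O(\tau^{10})$ runs of consecutive blocks. With probability tending to one,
$$|\xi|\le\ell^{-1/2}\log\tau,\qquad \Big|\int_J\xi\Big|\le\min\{3\sqrt{|J|}\log\tau,\ |J|\}\quad\text{for every interval }J\subset\mathcal Z.\tag{10}$$
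We work on these events and on $\mathcal G$. To bound an integral $\int h\xi$, we apply (10) to the level sets of the positive and negative parts of $h$. In each use below, these sets consist of $O(1)$ intervals.

*Step 2: a comparison measure.* Let $\Omega=[0,N]\setminus E_m$, which lies in $\mathcal Z$. Put
$$\Pi(t)=Mg_m(t,\infty)-\int_\Omega g_m(t,u)w(u)\,du.$$
By (4), $\Pi(t)=\int\log|t-u|\,d\nu(u)+\text{const}$ for a signed measure $\nu$ of total mass $M$. Its density on $\Omega$ is $w$. On $E_m$, the formula for the harmonic measure of an interval gives the density
$$\nu(t)=\frac{M-\int_\Omega h_tw}{\pi q},\qquad q=\sqrt{(t-m)(N-m-t)},\qquad h_t(u)=\frac{\sqrt{|u-m|\,|N-m-u|}}{|t-u|}.$$

We claim that $\nu\le w$ on $\mathcal Z$. Put $\beta=\sqrt{m(N-m)}$. Pairing $u$ with $N-u$ gives
$$\int_\Omega h_t=\int_0^\beta\frac{2v^2\,dv}{v^2+q^2}=2\beta-2q\arctan(\beta/q).$$

Next, $h_t(u)^2\le N/\operatorname{dist}(u,E_m)$. The set $\{h_t>y\}\cap\Omega$ is given by a quadratic inequality and has length at most $2\min\{m,N/y^2\}$. By (10),
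$$\Big|\int_\Omega h_t\xi\Big|\le C\sqrt N\log^2\tau=o(\varepsilon M).$$
Since $2\beta-M\sim\varepsilon M\sim2\varepsilon\beta$, we obtain on $E_m$
$$\nu(t)\le1-\frac2\pi\arctan\frac q\beta-\frac{\varepsilon\beta}{\pi q}\le1-c\sqrt\varepsilon.$$
The claim follows, because $\ell^{-1/2}\log\tau=o(\sqrt\varepsilon)$.

For the set $E$ and pole $t_0$ of Proposition 9, the claim and (4) give
$$M\gamma-\int gw\le M\gamma-\int g\,d\nu=\Pi(t_0)-\int\Pi\,d\omega.$$
Consequently,
$$V\le\max_{[0,N]}\Pi-\min_{[0,N]}\Pi+C\ell\log^3\tau.\tag{11}$$
This also holds trivially when $V\le1$.

*Step 3: the minimum of $\Pi$.* We have $\Pi=0$ on $E_m$. By symmetry it suffices to study $[0,m]$. By (5), $\Pi(m-d)=\phi(d)+Z(d)+O(1)$, where
$$\phi(d)=2\sqrt{\tau d}-\int_0^mg^0(d,m-u)\,du,\qquad Z(d)=-\int_0^mg^0(d,m-u)\,\xi(u)\,du.$$
The first integral equals $2\sqrt{md}+(m-d)g^0(d,m)$. So $\phi(0)=0$ and
$$\phi'(d)=g^0(d,m)-\varepsilon\sqrt{\tau/d}\ \ge\ 2\sqrt{d/m}-\varepsilon\sqrt{\tau/d}.$$

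The set $\{g^0(d,\cdot)>y\}$ is the interval $(d\tanh^2(y/2),\,d\coth^2(y/2))$. Intersecting it with $[0,m]$ and using (10) gives
$$|Z(d)|\le C(1+\sqrt d)\log^2\tau.\tag{12}$$
It follows that
$$\Pi(m-d)\ge\frac{4d^{3/2}}{3\sqrt m}-3\varepsilon\sqrt{\tau d}-C\log^2\tau\ge-C\tau^{2/5}.$$

*Step 4: the maximum of $\Pi$.* The function $\phi$ is convex, $\phi'\ge1$ on $[m/2,m]$, and $\phi(m)=(1-\varepsilon^2)\tau/2$. For $d\le m/2$ we thus have $\phi(d)\le\phi(m)-m/2$. With (12), this gives $\phi(d)+Z(d)\le\phi(m)+Z(m)$.

For $d=m-t$ with $0<t\le m/2$, write
$$g^0(d,m-u)-g^0(m,m-u)=\log\frac{u}{|u-t|}+2\log\frac{\sqrt d+\sqrt{m-u}}{\sqrt m+\sqrt{m-u}}.$$
The first term exceeds $y$ on an interval of length at most $t/\sinh y$. It is below $-y$ on an interval of length at most $te^{-y}$. The second term is monotone in $u$ and is $O(t/m)$. So (10) gives $|Z(d)-Z(m)|\le C\sqrt t\log\tau$. As $\phi(d)\le\phi(m)-t$, we conclude that
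$$\max_{[0,m]}\Pi\le\phi(m)+Z(m)+C\log^2\tau.$$

Finally, $\phi(m)+Z(m)=2\sqrt{\tau m}-\sum_i\bar G(t_i)$, where $\bar G$ is the block average of $G(\cdot/m)$. Its difference from $X_+$ has mean zero and variance at most $\int(G(u/m)-\bar G(u))^2du$. This is $o(m)$, because $G\in L^2$ and $\ell/m\to0$. The other endpoint gives $X_-$ in the same way. Substituting in (11) finishes the proof. ∎

### C.7 Proofs of the Main Results

**Proof of Theorem 1.**

(i) The upper bounds follow from Lemma 7 and the observation preceding it. Clearly $W\ge e^L$ and $W\ge M^2/\operatorname{Tr}S$. By (2), $\operatorname{Tr}S$ has mean $M$ and variance at most $M^3/N=o(M^2)$. Chebyshev's and Jensen's inequalities give the remaining lower bounds.

(iii) Combine Proposition 5, Lemma 7, and Proposition 11 with $s=2p$.

(iv) The function $\chi$ is convex, as a limit of convex functions. It is analytic with $\chi'(0)=1$, and $\chi(p)\ge4p^2$ because $a\le1$. So it is strictly convex, and $\chi'$ maps $(0,\infty)$ onto $(1,\infty)$. The upper tail theorem of Appendix B.1 applies.

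(ii) The convergence $L/\tau\to1$ follows from (iv) and Proposition 5. For $N\ge M^{4/3}$, Lemma 4 at both endpoints and (5) give $L\ge2\max\{X_+,X_-\}-O_P(\log\tau)$. With Lemma 7 and Proposition 12, this yields
$$L=2\max\{X_+,X_-\}+o_P(\sqrt\tau).$$
Each $X_\pm$ has mean $(1-\varepsilon^2)\tau/2=\tau/2+o(\sqrt\tau)$ and variance $(2\log2+o(1))\tau$. Their covariance is $-4m^2/N=O(1)$. The third absolute moments of the summands add up to $O(\tau)$. The bivariate Lyapunov central limit theorem completes the proof. ∎

**Proof of Corollary 2.** Here $\log M\sim\kappa\tau$ and $N=M^{2+o(1)}$. By (1) and Theorem 1(i), outside a negligible event,
$$\{L\le\log M-C\log\tau\}\subset\mathcal B\subset\{L\le\log M+\log A\}.\tag{13}$$
Part (i) follows from this and Theorem 1(i)–(ii).

The expectation in part (ii) follows from Theorem 1(i) and (iii) with $p=1$, since $\int_0^1(\frac{1-r}{1+r})^2dr=3-4\log2$. For the minimax risk, projecting an estimator onto $\mathcal H$ can only reduce its error. Mourtada [8, Theorem 1] shows that the minimax risk over $\mathcal H$ with Gaussian noise equals $\sigma^2\mathbb EW/N$, provided $N\ge M$ and $\psi(x)$ lies in each linear hyperplane with probability zero. This holds because a nonzero polynomial has finitely many roots.

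For part (iii), first let $\kappa>1$. By (13), Theorem 1(iv) and the continuity of $I$,
$$\mathbb P(\mathcal B^c)=M^{-I(\kappa)/\kappa+o(1)}.$$
The exponent $I(\kappa)/\kappa=\sup_{p>0}\{p-\chi(p)/\kappa\}$ is strictly increasing on $(1,\infty)$. It exceeds $2$ exactly when $\kappa>\kappa_2$, and hence is below $2$ when $\kappa<\kappa_2$. Compare this with $2/N=M^{-2+o(1)}$.

If $\kappa\le1$, then $\mathbb P(\mathcal B^c)\ge M^{-I(y)/\kappa+o(1)}$ for every $y>1$. Since $I(y)\to0$ as $y\downarrow1$, this exceeds $2/N$ for $y$ close to $1$. ∎
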